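\documentclass[12pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\med}{\mathrm{med}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\title[On the minimal error with high probability]{On the minimal error of\\
sampling algorithms for $L_2$-approximation\\ with high probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
M.~Ullrich~\cite{U20} bounded the $L_2$-error of least squares with $n$
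i.i.d.\ points in a reproducing kernel Hilbert space, with high probability,
by a tail sum of the approximation numbers $a_j$. We determine how far this
can be improved if all randomized sampling algorithms are allowed and a
failure probability $\delta\le1/32$ is prescribed for each function
separately. Up to absolute constants in the error and in $n$, the best bound
on the squared error that holds for all spaces with given $(a_j)$ is
\[
 \min_{0\le k\le n}\Big(a_k^2+\frac1n\sum_{n<j\le n\delta^{-k/n}}a_j^2\Big).
\]
No summability or regularity of $(a_j)$ is assumed. We also find the best
such bound for linear algorithms. It is attained by least squares with
dependent points, and it can be much larger. For the Sobolev space
$H^s(0,1)$ with $0<s<1/2$, and $\delta=n^{-c}$ with fixed
$c\ge\frac{1+2s}{1-2s}$, the minimal error is of order
$(\ln n/(n\ln\ln n))^s$, while that of linear algorithms does not tend to zero.
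\end{abstract}

\maketitle

Throughout, $H$ is an infinite-dimensional reproducing kernel Hilbert space
of real- or complex-valued functions on a set $D$, whose embedding into
$L_2=L_2(D,\mathcal A,\mu)$ is injective and compact. The singular values
$a_0\ge a_1\ge\dots>0$ of the embedding are the \emph{approximation numbers}
of $H$. Thus there is an $L_2$-orthonormal system $b_0,b_1,\dots$ in $H$ with
\[
 \|f\|_H^2=\sum_{j\ge0}|\hat f_j|^2/a_j^2,
 \qquad\text{where}\quad \hat f_j:=\langle f,b_j\rangle_{L_2}.
\]
We write $\|\cdot\|_2$ for the norm of $L_2$, and $P_k$ for the orthogonal
projection onto $V_k:=\operatorname{span}\{b_j\colon j<k\}$.

A deterministic algorithm evaluates $f$ at no more than $n$ points, which may
be chosen adaptively, and returns an element of $L_2$. It is \emph{linear} if
it has the form $f\mapsto\sum_{i\le n}f(x_i)\varphi_i$. A randomized (linear)
algorithm $A$ is a random deterministic (linear) algorithm such that
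$\|f-A(f)\|_2$ is measurable for every $f$. We study the \emph{minimal error at
confidence $1-\delta$},
\[
 e_{n,\delta}(H):=\inf_A\,\inf\Big\{\varepsilon>0\colon
 \sup_{\|f\|_H\le1}\IP\big(\|f-A(f)\|_2>\varepsilon\big)\le\delta\Big\},
\]
and the number $e^\lin_{n,\delta}(H)$ obtained by admitting only linear $A$.
Our starting point is the following high-probability version of a theorem of
Krieg and Ullrich~\cite{KU21}.

\begin{thm}[\cite{U20}]\label{thm:old}
Let $(a_j)\in\ell_2$, $c>0$ and $n\ge2$, and assume that
$k_n:=2\lfloor n/(2^8(2+c)\ln n)\rfloor$ is positive. There is a weighted least
squares algorithm $A_n$ with $n$ i.i.d.\ points such that, with probability at
least $1-8n^{-c}$,
\[
 \sup_{\|f\|_H\le1}\|f-A_n(f)\|_2^2\le\frac4{k_n}\sum_{j\ge k_n/2}a_j^2.
\]
\end{thm}

In particular, this bounds $e^\lin_{n,\delta}(H)$ for $\delta=8n^{-c}$.
We ask how much of the logarithm, of the tail sum and of the assumption
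$(a_j)\in\ell_2$ is forced by the confidence level alone. So we allow any
sampling scheme, and we let the exceptional event depend on~$f$.

The answer is known at both ends of the scale; see~\cite{KU26} for a survey.
If no failure is permitted, then $O(n)$ points give the squared error
$\min\{a_0^2,\frac1n\sum_{j\ge n}a_j^2\}$ by~\cite{DKU23}, with a constructive
proof in~\cite{CDKU26}. This is sharp for every sequence
$(a_j)$ by~\cite{KV23}, which builds on~\cite{HNV08,HKNV22}. If $\delta$ is a
constant, then $O(n)$ points give the error $O(a_n)$, see~\cite{CD22,ChD23}
and the earlier papers~\cite{WW07,K19}. In between, these results yield the
error $O(a_n/\sqrt\delta)$ by Markov's inequality, and the error $O(a_k)$ with
$O(k\ln(1/\delta))$ points by the median trick. For \emph{integration} in
Sobolev spaces of continuous functions, the optimal dependence on $\delta$ was
found by Kunsch and Rudolf~\cite{KR18}, and Kunsch~\cite{Ku23} showed that
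the error of linear quadrature rules is polynomial in $1/\delta$ if the
smoothness is low. Approximation with high confidence at low smoothness is
proposed as a problem in~\cite[Remark~3.7]{KR18}. We are not aware of
matching bounds for approximation that cover the range between the two ends.

\smallskip

We first describe our two algorithms. Let $1\le k\le n$ and
$m:=\lceil4n/k\rceil$. We draw $m$ batches of $4k$ points $x_{i,t}$ with
weights $w_{i,t}>0$, as specified in Claim~1 below. These are at most $20n$
points. They do not depend on $f$, but they do depend on each other. Put
\begin{equation}\label{eq:alg}
\begin{gathered}
 |g|_i^2:=\frac1k\sum_{t=1}^{4k}w_{i,t}\,|g(x_{i,t})|^2,\\
 S_i(f):=\argmin_{g\in V_k}|f-g|_i,\qquad
 A^\lin(f):=\argmin_{g\in V_k}\sum_{i=1}^m|f-g|_i^2 .
\end{gathered}
\end{equation}
The first algorithm is the weighted least squares method $A^\lin$. The second
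is a median in the sense of Nemirovski and Yudin, see~\cite{HS16}. For each
$i$, take the smallest closed $L_2$-ball around $S_i(f)$ that contains
$S_{i'}(f)$ for more than $m/2$ indices $i'$. Then $A^\med(f)$ is the center of
the first of these balls with minimal radius.

For $0\le k\le n$ and $0<\delta<1$, let $\gamma_j:=1$ for $j\le n$ and
\[
 \gamma_j=\gamma_j(n,k,\delta):=
 \min\Big\{1,\ \frac{k\,\ln(1/\delta)}{n\,\ln(j/n)}\Big\}\qquad\text{for }j>n.
\]
Note that $\gamma_j=1$ if and only if $j\le n\delta^{-k/n}$. We define
\begin{align*}
 \Phi(n,\delta)^2&:=\min_{0\le k\le n}
 \Big(a_k^2+\frac1n\sum_{n<j\le n\delta^{-k/n}}a_j^2\Big),\\
 \Psi(n,\delta)^2&:=\min_{0\le k\le n}
 \Big(a_k^2+\frac1n\sum_{n<j\le n/\delta}\gamma_j(n,k,\delta)\,a_j^2\Big).
\end{align*}
Our main result consists of two lower bounds and of upper bounds that match
them. The constants are not optimized.

\begin{thm}\label{thm:new}
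Let $(a_j)$ be a positive, non-increasing null sequence, $n\in\IN$ and
$0<\delta\le1/32$.
\begin{enumerate}
\item[(i)] There are reproducing kernel Hilbert spaces $H_1$ and $H_2$ with
approximation numbers $(a_j)$ such that
\[
 e_{n,\delta}(H_1)\ge\tfrac15\,\Phi(2^7n,\delta)
 \qquad\text{and}\qquad
 e^\lin_{n,\delta}(H_2)\ge\tfrac18\,\Psi(2^{23}n,\delta).
\]
These spaces may depend on $n$ and $\delta$. If $(a_j)\in\ell_2$, then one
space $H_1$ works for all $n$ and $\delta$.
\item[(ii)] Every $H$ with approximation numbers $(a_j)$ satisfies
\[
 e_{20n,\delta}(H)\le85\,\Phi(n,\delta)
 \qquad\text{and}\qquad
 e^\lin_{20n,\delta}(H)\le375\,\Psi(n,\delta).
\]
\end{enumerate}
\end{thm}

Since $a_n\le\Phi\le\Psi\le a_n/\sqrt\delta$, we recover the known order for
constant $\delta$. As $\delta\to0$, both $\Phi^2$ and $\Psi^2$ tend to
$\min\{a_0^2,\,a_n^2+\frac1n\sum_{j>n}a_j^2\}$, which corresponds to the
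deterministic result. The confidence level of Theorem~\ref{thm:old} can behave
like neither end.

\begin{cor}\label{cor:rates}
Fix $c>0$ and a sequence $(a_j)$ as in the table, and let $\delta=n^{-c}$.
As $n\to\infty$, the suprema over all $H$ with approximation numbers $(a_j)$
have the following exact orders, where $\vartheta:=\frac{1-2s}{1+2s}$.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|c}
 \text{order of }a_j&\sup_He_{n,\delta}(H)&\sup_He^\lin_{n,\delta}(H)\\ \hline
 j^{-s},\quad s>1/2&a_n&a_n\\
 j^{-1/2}(\ln j)^{-\beta},\quad\beta\in\IR&
   a_n\,(\ln n)^{1/4}&a_n\,(\ln n\cdot\ln\ln n)^{1/4}\\
 j^{-s},\quad0<s<1/2&a_n\,(\ln n/\ln\ln n)^s&\min\{1,\,a_n\,n^{cs\vartheta}\}
\end{array}
\]
\end{cor}

In the second row, Theorem~\ref{thm:old} gives $a_n\ln n$ if $\beta>1/2$, and
the later results quoted above give $a_n(\ln n)^{1/2}$. In the third row they
give $a_n(\ln n)^s$. In both rows, linear algorithms are not optimal, although
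they are optimal for every $H$ in the deterministic setting.

The third row also occurs in a classical space. Point evaluation is not
continuous there, so the algorithms are required to work for every
representative of $f$.

\begin{cor}\label{cor:sob}
Let $0<s<1/2$ and $\vartheta=\frac{1-2s}{1+2s}$. For $n\in\IN$ and
$0<\delta\le1/32$, the Sobolev space $H^s=H^s(0,1)$ satisfies
\[
 e_{n,\delta}(H^s)\asymp
 \min\Big\{1,\ \frac{\ln(1/\delta)}{n\,\ln\ln(1/\delta)}\Big\}^s
 \quad\text{and}\quad
 e^\lin_{n,\delta}(H^s)\asymp\min\Big\{1,\ \frac1{n\,\delta^{\vartheta}}\Big\}^s,
\]
with constants that depend only on $s$.
\end{cor}

\section*{The Proof}

The idea behind $\Phi$ is as follows. Split the domain into $k$ cells, so that
a typical cell receives about $n/k$ points. An adversary picks a cell and
guesses the positions of these points up to the resolution $1/M$. The guess is
right with probability roughly $(n/M)^{n/k}$, which equals $\delta$ for
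$M=n\delta^{-k/n}$. The first $M$ basis functions can then be used as against a
deterministic algorithm. Against a linear algorithm it already pays to guess a
fraction $\gamma_j$ of the points, at the finer resolution $1/j$, and this
leads to $\Psi$.

We fix the notation for the upper bounds. Let $1\le k\le n\le M$ be integers,
$m=\lceil4n/k\rceil$, and
\[
 \lambda:=a_k^2+\frac1n\sum_{n<j\le M}\gamma_ja_j^2 .
\]
Since $(\gamma_ja_j^2)$ is non-increasing, we have
\begin{equation}\label{eq:basic}
 \sum_{j=k}^M\gamma_ja_j^2\le n\lambda
 \qquad\text{and}\qquad
 J\gamma_Ja_J^2\le n\lambda\quad\text{for }n\le J\le M.
\end{equation}
Let $\IE_{i-1}$ and $\IP_{i-1}$ denote conditioning on the first $i-1$ batches.
We prove five claims.

\medskip\noindent{\bf Claim 1:}
The points and weights in~\eqref{eq:alg} can be drawn such that, almost surely,
\begin{align}
 \|g\|_2^2\le|g|_i^2&\le40\,\|g\|_2^2
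   &&\text{for all }g\in V_k,\ i\le m,\label{eq:a}\\
 \sum_{i=1}^m|g|_i^2&\le34\,m\lambda\sum_{j=k}^M\frac{|\hat g_j|^2}{\gamma_ja_j^2}
   &&\text{for all }g\in\operatorname{span}\{b_k,\dots,b_M\},\label{eq:b}
\end{align}
and such that every square-integrable $g$ satisfies
\begin{equation}\label{eq:c}
 \IE_{i-1}|g|_i^2\le8\,\|g\|_2^2\qquad\text{for all }i\le m.
\end{equation}

\noindent{\bf Claim 2:}
If $M=\lfloor n\delta^{-k/n}\rfloor$ and $\|f\|_H\le1$, then
\[
 \IP\big(\|f-A^\med(f)\|_2>85\sqrt\lambda\big)\le\delta .
\]

\noindent{\bf Claim 3:}
If $M=\lfloor n/\delta\rfloor$ and $\|f\|_H\le1$, then
\[
 \IP\big(\|f-A^\lin(f)\|_2>375\sqrt\lambda\big)\le\delta .
\]

\noindent{\bf Claim 4:} There is a space $H_1$ as in Theorem~\ref{thm:new}(i).

\medskip\noindent{\bf Claim 5:} There is a space $H_2$ as in
Theorem~\ref{thm:new}(i).

\medskip
Part (ii) of Theorem~\ref{thm:new} follows from Claims~2 and~3 with the
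minimizing $k$. If the minimum is attained at $k=0$, we use the zero
algorithm, whose error is $a_0$.

Claim~1 rests on the barrier method of Batson, Spielman and
Srivastava~\cite{BSS12}. We quote it from~\cite[Lemmas~17 and~18]{CDKU26}, for
finite orthonormal systems and with the increments $1/2$ and $8$.

\begin{prop}\label{prop:BSS}
Let $u\colon D\to\IC^d$ have $L_2$-orthonormal entries, and let
$B\in\IC^{d\times d}$ be positive definite.
\begin{enumerate}
\item[(a)] If $\tr(B^{-1})\le1$, there is $\psi\colon D\to\IR$ with
$\int\psi\,d\mu\ge1$ such that, whenever $0<1/w\le\psi(x)$, the matrix
$B-\frac12I+w\,u(x)u(x)^*$ is positive definite and its inverse has trace at
most $1$.
\item[(b)] If $\tr(B^{-1})\le1/8$, there is $\psi\colon D\to[0,\infty)$ with
$\int\psi\,d\mu\le1/4$ such that, whenever $w>0$ and $\psi(x)\le1/w$, the matrix
$B+8I-w\,u(x)u(x)^*$ is positive definite and its inverse has trace at most
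$1/8$.
\end{enumerate}
In both cases, $\psi(x)$ is a Hermitian form in $u(x)$ that depends
continuously on $B$.
\end{prop}

Different systems for the lower and the upper barrier were used
in~\cite{BDM14}, and~\cite{CDKU26} replaces the dimension by a trace in the
upper one. Sampling proportionally to the function from (a), with the
reciprocal weight, is taken from~\cite{ChD23}. What we add is to restart the
barriers for $V_k$ in every batch, while the barrier for the tail runs through
all batches. In this way \eqref{eq:b} holds without failure probability, and
\eqref{eq:c} takes the place of independence.

\begin{proof}[{\bf Proof of Claim 1}]
Let $u:=(b_0,\dots,b_{k-1})^\top$ and $v:=(b_k,\dots,b_M)^\top$. We maintain three
matrices. At the beginning of every batch we set $B_1:=kI$ and $B_2:=8kI$, both
of size $k$. Only once, before the first batch, we set
\[
 B_3:=8n\lambda\,\diag\big((\gamma_ja_j^2)^{-1}\big)_{k\le j\le M}.
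\]
By~\eqref{eq:basic}, the traces of the inverses are at most $1$, $1/8$ and $1/8$.

To draw a point, take $\psi_1$ from Proposition~\ref{prop:BSS}(a) for $(B_1,u)$,
and $\psi_2,\psi_3$ from (b) for $(B_2,u)$ and $(B_3,v)$. On
$D':=\{\psi_1>\psi_2+\psi_3\}$ we have $\psi_1>0$, and
\[
 \int_{D'}\psi_1\,d\mu\ge\int_D(\psi_1-\psi_2-\psi_3)\,d\mu\ge\frac12 .
\]
Draw $x$ with $\mu$-density proportional to $\psi_1\one_{D'}$, put
$w:=1/\psi_1(x)$, and update the three matrices as in
Proposition~\ref{prop:BSS}. They remain positive definite and keep their trace
bounds, so the step can be repeated. Given the earlier points, the expectation
of $w|g(x)|^2$ is at most $2\|g\|_2^2$. Summing over a batch gives~\eqref{eq:c}.

Let $G_i$ be the sum of $w\,u(x)u(x)^*$ over the $i$-th batch. At the end of
this batch, $B_1=G_i-kI$ and $B_2=40kI-G_i$, which gives~\eqref{eq:a}. After all
$4km$ steps, the positivity of $B_3$ shows for
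$g\in\operatorname{span}\{b_k,\dots,b_M\}$ that
\[
 k\sum_{i=1}^m|g|_i^2\le32km\,\|g\|_2^2
 +8n\lambda\sum_{j=k}^M\frac{|\hat g_j|^2}{\gamma_ja_j^2}.
\]
Now \eqref{eq:b} follows from $4n\le km$ and $\gamma_ja_j^2\le\lambda$ for $j\ge k$.
\end{proof}

\begin{proof}[{\bf Proof of Claim 2}]
Here $\gamma_j=1$ for all $j\le M$. Write $f=P_kf+g+r$ with $r:=f-P_{M+1}f$.
By~\eqref{eq:b}, we have $\sum_i|g|_i^2\le34m\lambda$. Hence fewer than $m/4$
batches satisfy $|g|_i>12\sqrt\lambda$. By~\eqref{eq:basic},
$\|r\|_2^2\le a_M^2\le2\lambda\delta^{k/n}$, so \eqref{eq:c} gives
\[
 \IP_{i-1}\big(|r|_i>16\sqrt\lambda\big)\le\delta^{k/n}/16 .
\]
By a union bound over the subsets of batches, the probability that this
happens for at least $m/4$ batches is at most
$2^m(\delta^{k/n}/16)^{m/4}\le\delta$.

Outside this event, more than $m/2$ batches satisfy
\[
 \|S_i(f)-P_kf\|_2\le|S_i(g+r)|_i\le|g+r|_i\le28\sqrt\lambda ,
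\]
where we used~\eqref{eq:a}. The ball that defines $A^\med(f)$ therefore has
radius at most $56\sqrt\lambda$, and it contains one of these $S_i(f)$. Thus
$\|A^\med(f)-P_kf\|_2\le84\sqrt\lambda$. It remains to add
$\|f-P_kf\|_2\le a_k\le\sqrt\lambda$.
\end{proof}

\begin{proof}[{\bf Proof of Claim 3}]
For $h:=A^\lin(f)-P_kf\in V_k$, the normal equations and~\eqref{eq:a} give
\[
 m\|h\|_2^2\le\sum_i|h|_i^2\le\sum_i|h|_i\,|f-P_kf|_i
 \le\sqrt{40}\,\|h\|_2\sum_i|f-P_kf|_i .
\]
Since $59\sqrt{40}+1\le375$, it suffices to show that, with probability at least
$1-\delta$,
\begin{equation}\label{eq:goal}
 \sum_i|f-P_kf|_i\le59\,m\sqrt\lambda .
\end{equation}

Put $\tau:=\frac kn\ln(1/\delta)$, $\theta:=\min\{1,\tau\}$, $\kappa:=\max\{1,\tau\}$
and $y_j:=\ln(j/n)$. Then $\theta\kappa=\tau$ and $e^{-m\tau}\le\delta^4$. We decompose
\[
 f-P_kf=g_0+g_1+\dots+r,\qquad r:=f-P_{M+1}f,
\]
where $g_0$ collects the terms $\hat f_jb_j$ with $k\le j\le M$ and
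$y_j\le\kappa$, and $g_l$, $l\ge1$, those with $j\le M$ and
$2^{l-1}\kappa<y_j\le2^l\kappa$. The indices in $g_l$ satisfy
$\gamma_j\ge\theta2^{-l}$. Applying~\eqref{eq:b} to each $g_l$, we obtain
\begin{equation}\label{eq:blocks}
 \sum_i\sum_{l\ge0}\theta2^{-l}|g_l|_i^2\le34\,m\lambda .
\end{equation}
Let $r_l:=g_l+g_{l+1}+\dots$, so that $\|r_0\|_2^2\le\lambda$. If $l\ge1$ and
$r_l\ne0$, let $J\le M$ be the first index with $y_J>2^{l-1}\kappa$. Then
$\gamma_J\ge\theta/y_J$, and \eqref{eq:basic} and $y\le e^{y/2}$ yield
\[
 \|r_l\|_2^2\le a_J^2\le\frac\lambda\theta\,y_Je^{-y_J}
 \le\frac\lambda\theta\,e^{-2^{l-2}\kappa}.
\]
Let $l_i$ be the smallest $l\ge0$ with $|r_l|_i\le t:=4\sqrt\lambda/\theta$. We
estimate the three terms in
\[
 |f-P_kf|_i\le\sum_{l<l_i}|g_l|_i+|r_{l_i}|_i+|r|_i .
\]

For the first term, \eqref{eq:c} gives $\IP_{i-1}(l_i>0)\le\theta/2$ and
$\IP_{i-1}(l_i>l)\le\frac\theta2e^{-2^{l-2}\kappa}$ for $l\ge1$. With
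$Y_i:=2^{l_i}-1$, we get
\[
 \IE_{i-1}e^{\kappa Y_i/16}
 \le1+\frac\theta2e^{\kappa/16}+\frac\theta2\sum_{l\ge1}e^{-2^{l-3}\kappa}
 \le1+\theta+\frac\theta2e^{\kappa/16}\le e^{2\tau},
\]
where the last step is checked separately for $\tau\le1$ and $\tau\ge1$.
Markov's inequality shows that $\sum_iY_i\le48m\theta$, except with probability
$e^{-m\tau}\le\delta^4$. In this case, Cauchy--Schwarz and~\eqref{eq:blocks} give
\[
 \sum_i\sum_{l<l_i}|g_l|_i\le
 \Big(\sum_i\frac{Y_i}\theta\Big)^{1/2}(34m\lambda)^{1/2}\le41\,m\sqrt\lambda .
\]

For the second term, let $Z_i:=|r_{l_i}|_i/t$. By the definition of $l_i$, we
have $Z_i\le\min\{1,|r_0|_i/t\}$. Hence $\IE_{i-1}Z_i\le\theta$ and
$\IE_{i-1}e^{Z_i}\le e^{2\theta}$. If $\theta=\tau$, it follows that
$\sum_iZ_i\le3m\theta$, except with probability $\delta^4$. If $\theta=1$, this
inequality always holds. It says that $\sum_i|r_{l_i}|_i\le12\,m\sqrt\lambda$.

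For the third term, $\|r\|_2^2\le\lambda$ implies $\IE_{i-1}|r|_i\le3\sqrt\lambda$.
Moreover, $\gamma_M\ge k/n$, so \eqref{eq:basic} gives
$\|r\|_2^2\le2\delta\lambda n/k\le\delta m\lambda/2$. By~\eqref{eq:c}, the sum of
the martingale differences $|r|_i-\IE_{i-1}|r|_i$ has variance at most
$4\delta m^2\lambda$. By Chebyshev's inequality, $\sum_i|r|_i\le6\,m\sqrt\lambda$,
except with probability $4\delta/9$.

As $2\delta^4+4\delta/9\le\delta$, this proves~\eqref{eq:goal}.
\end{proof}

For the lower bounds we use Bakhvalov's averaging argument, as
in~\cite[Section~2.1]{KR18}. Suppose that a random function with finitely many
values in the unit ball of $H$ causes an error of at least $\varepsilon$ with
probability at least $\delta'>\delta$, for every deterministic algorithm with
$n$ points. Then $e_{n,\delta}(H)\ge\varepsilon$. The same holds within the class
of linear algorithms. In the next proof, explicit fooling functions take over
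the role that the Schur product theorem plays in~\cite{HKNV22,KV23}.

\begin{proof}[{\bf Proof of Claim 4}]
Let $b_0=1,b_1,b_2,\dots$ be the $L_2$-normalized Haar functions on $[0,1)$ in
their usual order. Then $V_{2^l}$ consists of the functions that are constant
on the half-open dyadic intervals of length $2^{-l}$. Let $H_1$ be the space
with orthonormal basis $(a_jb_j)$. If $(a_j)\in\ell_2$, then
$\sum_ja_j^2b_j(x)^2\le a_0^2+\sum_l2^la_{2^l}^2<\infty$, so $H_1$ is a
reproducing kernel Hilbert space. Otherwise, we keep only the finitely many
Haar functions that are used below, and replace each of the others by the
indicator of a new atom of mass one. This again gives a reproducing kernel
Hilbert space, and does not affect the argument.

Put
\[
 N:=2^7n,\qquad\lambda:=\tfrac12\Phi(N,\delta)^2,\qquad
 k:=\#\{j\colon a_j^2\ge\lambda\}.
\]
We have $k\ge1$ because $\Phi\le a_0$. Choose $K=2^p$ with $K\le k<2K$, and let
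$m:=\lfloor2n/K\rfloor$. We call the dyadic intervals $Q$ of length $1/K$
\emph{cells}. They satisfy $\|\one_Q\|_H^2\le1/(K\lambda)$. Given a deterministic
algorithm, let $X$ be the set of points that it uses for the zero function.
More than half of the cells contain at most $m$ points of $X$. If a function
$F$ vanishes on $X$, then $F$ and $-F$ lead to the same output, so one of them
has error at least $\|F\|_2$.

If $m=0$, we take $\pm\one_Q/\|\one_Q\|_H$ with a random sign and a random cell.
The error is at least $\sqrt\lambda$ with probability at least $1/4$, and we are
done.

Now let $m\ge1$, so that $k<2K\le4n$, and put $M:=N\delta^{-k/N}$. Since
$a_k^2<\lambda$, the definition of $\Phi$ gives $\sum_{N<j\le M}a_j^2>N\lambda$.
All terms are smaller than $\lambda$, and therefore $\delta^{-k/N}>2$. Choose $q$
with $2^q\le M<2^{q+1}$, and note that $2^q>N$. Let
$d_l:=a_{2^l}^2-a_{2^{l+1}}^2$ for $p<l<q$, and $d_q:=a_{2^q}^2$. Summation by
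parts shows that
\[
 t:=\sum_{l=p+1}^q2^ld_l\ge\frac12\sum_{l=p+1}^q2^la_{2^l}^2
 \ge\frac12\sum_{N<j\le M}a_j^2\ge\frac{N\lambda}2 .
\]
Let $Y\subset Q$ be a union of $m$ dyadic intervals of length $2^{-q}$, and let
$Y_l$ be the union of the dyadic intervals of length $2^{-l}$ that meet $Y$. The
function
\[
 \varphi:=\frac1t\sum_{l=p+1}^q2^ld_l\,\one_{Y_l}
\]
equals one on $Y$ and vanishes outside $Q$. Only the levels with $2^l>j$
contribute to $\hat\varphi_j$, and the sum of their $d_l$ is at most
$\min\{\lambda,a_j^2\}$. By Cauchy--Schwarz and Parseval,
\[
 \sum_j\frac{|\hat\varphi_j|^2}{\min\{\lambda,a_j^2\}}
 \le\frac1{t^2}\sum_{l=p+1}^qd_l\,\|2^l\one_{Y_l}\|_2^2
 \le\frac mt\le\frac1{4K\lambda}.
\]
The left-hand side dominates both $\|\varphi\|_H^2$ and $\|\varphi\|_2^2/\lambda$.
Hence $F:=\one_Q-\varphi$ satisfies $\|F\|_2\ge\frac12K^{-1/2}$ and
$\|F\|_H\le\frac32(K\lambda)^{-1/2}$, and it vanishes on $Y$ and outside $Q$.

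Using $Km\ge n$, $\delta^{-k/N}>2$ and $km\le4n$, we see that the number of sets
$Y$ in a cell is
\[
 \binom{2^q/K}{m}\le\Big(\frac{eM}n\Big)^m
 \le\big(2^9\delta^{-k/N}\big)^m\le\delta^{-10km/N}\le\delta^{-1/2}.
\]
We choose $Q$, $Y$ and a sign uniformly at random. With probability at least
$\sqrt\delta/2$ we have $X\cap Q\subset Y$, and then $F$ vanishes on $X$. So
$\pm F/\|F\|_H$ causes an error of at least
$\sqrt\lambda/3\ge\Phi(N,\delta)/5$ with probability at least
$\sqrt\delta/4>\delta$.
\end{proof}

\begin{proof}[{\bf Proof of Claim 5}]
This time we put
\[
 N:=2^{23}n,\qquad\lambda:=\tfrac18\Psi(N,\delta)^2,\qquad
 k:=\#\{j\colon a_j^2\ge\lambda\}\ge1,
\]
and we have to prove the lower bound $\sqrt{\lambda/8}$. If $k\ge4n$, the case
$m=0$ of the previous proof applies. So let $k<4n$ and
\[
 m:=\lfloor4n/k\rfloor,\quad\nu:=N/k\ge2^{21}m,\quad
 L:=\ln(1/\delta),\quad\tau:=L/\nu .
\]
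We write $\gamma_j=\gamma_j(N,k,\delta)$, which is $\min\{1,\tau/\ln(j/N)\}$ for
$j>N$.

\smallskip\noindent\emph{Step 1: The cells.}
By the definition of $\Psi$, we have
$\sum_{N<j\le N/\delta}\gamma_ja_j^2>7N\lambda$, and $a_j^2<\lambda$ in this range.
Let $z:=\max\{e,1/\tau\}$. Since $\gamma_j\le\tau$ for $j>eN$, the indices
$j\le zN$ contribute at most $3N\lambda$. The remaining indices form two
intervals,
\[
 I_1:=\{zN<j\le N/\delta\colon\gamma_j\ge40/\nu\},\qquad
 I_2:=\{zN<j\le N/\delta\colon\gamma_j<40/\nu\},
\]
and one of them contributes at least $2N\lambda$. We split it into its $k$
residue classes modulo $k$. By monotonicity, the contributions of any two
classes differ by at most $\lambda$, so each is at least $\nu\lambda$. We now
define $k$ cells $Q$, numbers $\eta_j>0$, and $W_Q:=\sum_{j\in Q}\eta_ja_j^2$.

\emph{Case 1}, the interval is $I_1$. The cells are the residue classes and
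$\eta_j:=\gamma_j$. Thus $W_Q\ge\nu\lambda$.

\emph{Case 2}, the interval is $I_2$. Then each class has at most $\nu/\delta$
elements, and its sum of $a_j^2$ is at least $\nu^2\lambda/40$. A cell consists
of the first $\lfloor m/(32\delta)\rfloor$ elements of a class, or of the whole
class if it is smaller, and $\eta_j:=1$. By monotonicity, we keep at least the
fraction $m/(64\nu)$ of the sum, so that $W_Q\ge m\nu\lambda/2560$. Since also
$W_Q\le\lambda\,\#Q$, we obtain
\begin{equation}\label{eq:case2}
 W_Q\ge576\,m^2\lambda\qquad\text{and}\qquad m\le\#Q\le\frac m{32\delta}.
\end{equation}

\smallskip\noindent\emph{Step 2: The space.}
On the union $D_0$ of the cells, let $\mu(\{j\}):=\eta_ja_j^2/W_Q$ for $j\in Q$.
Every cell has measure one. On $L_2(D_0,\mu)$, let $\Pi$ be the orthogonal
projection onto the span of the $k$ functions $\one_Q$, let $\Delta$ be the
multiplication by $(a_j^2)_{j\in D_0}$, and let
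$T:=\frac12(\lambda\Pi+\Delta)$. The eigenvalues $t_0\ge t_1\ge\dots$ of $T$
satisfy $t_i\le a_i^2$. For $i<k$ this follows from $\|T\|\le\lambda$. For
$i\ge k$ it follows from Weyl's inequality, because $\Pi$ has rank $k$ and
$D_0\subset\{k,k+1,\dots\}$.

Let $b_i$, $i<\#D_0$, be corresponding orthonormal eigenvectors, and let each
further $b_i$ be the indicator of a new atom of mass one. Let $H_2$ be the
reproducing kernel Hilbert space with orthonormal basis $(a_ib_i)$. Then
$\|f\|_H^2\le\langle T^{-1}f,f\rangle$ for $f$ supported in $D_0$. For $f$
supported in a cell $Q$, put $[f]^2:=\sum_{j\in Q}\eta_j|f(j)|^2/W_Q
=\langle\Delta^{-1}f,f\rangle$. From $T\ge\Delta/2$, $\Delta\le\lambda I$ and
$T\ge\lambda\Pi/2$ we obtain, in this order,
\begin{equation}\label{eq:norms}
 \|f\|_H^2\le2[f]^2,\qquad\|f\|_2^2\le\lambda[f]^2,\qquad
 \|\one_Q\|_H^2\le2/\lambda .
\end{equation}
(For the last bound, note that $h:=T^{-1}\one_Q$ satisfies
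$\langle h,\one_Q\rangle=\langle Th,h\rangle\ge\frac\lambda2\langle h,\one_Q\rangle^2$.)

\smallskip\noindent\emph{Step 3: Reduction to one cell.}
Let $A$ be a deterministic linear algorithm with $n$ points. At least $3/4$ of
the cells contain at most $m$ of these points. For such a cell $Q$, there is
$\xi\in\IR^Q$ with at most $m$ nonzero entries such that
\[
 \operatorname{Re}\langle A(f),\one_Q\rangle=\xi(f):=\sum_{j\in Q}\xi_jf(j)
\]
for all real $f$ supported in $Q$. Hence
$\|f-A(f)\|_2\ge|\xi(f)-\langle f,\one_Q\rangle|$. If $\sum_j|\xi_j|<1/2$, then
$\sqrt{\lambda/2}\,\one_Q$ lies in the unit ball and has error at least
$\sqrt{\lambda/8}$. If $f\neq0$ satisfies
\begin{equation}\label{eq:hit}
 |\xi(f)|\ge2\sqrt\lambda\,[f],
\end{equation}
then, by~\eqref{eq:norms}, $f/(\sqrt2[f])$ lies in the unit ball and has error
at least $\sqrt{\lambda/2}$.

Below we construct a random $f\ne0$ on $Q$ with finitely many values such that
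\eqref{eq:hit} has probability at least $4\delta$, for every $\xi$ with at most
$m$ nonzero entries and $\sum_j|\xi_j|\ge1/2$. This completes the proof. Indeed,
choose a cell at random, and then $\sqrt{\lambda/2}\,\one_Q$ or $f/(\sqrt2[f])$ by
a fair coin. The error is at least $\sqrt{\lambda/8}$ with probability at least
$\frac34\cdot\frac12\cdot4\delta>\delta$.

\smallskip\noindent\emph{Step 4: The random function in Case 1.}
For $Y\subset Q$, let $\Gamma(Y):=\sum_{j\in Y}1/\gamma_j$. We choose $f$ uniformly
from the set $\mathcal F$ of all functions
$\sum_{j\in Y}\pm\gamma_j^{-1}\one_{\{j\}}$ with $Y\ne\emptyset$ and
$\Gamma(Y)\le\nu/20$. They satisfy $[f]^2=\Gamma(Y)/W_Q$. Since
$\tau/\gamma_j\ge\ln(j/N)$,
\[
 \#\mathcal F\le e^{4\tau\nu/20}\prod_{j\in Q}\big(1+2e^{-4\tau/\gamma_j}\big)
 \le\exp\Big(\frac L5+2\sum_{j\in Q}(N/j)^4\Big).
\]
The elements of $Q$ exceed $zN$ and are spaced $k$ apart. So the last sum is at
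most $z^{-4}+\nu z^{-3}/3\le\nu z^{-3}\le L/e^2$. This gives
$\#\mathcal F\le\delta^{-1/2}\le1/(4\delta)$, and it suffices to find one
$f\in\mathcal F$ with~\eqref{eq:hit}.

The set $Y^*:=\{j\colon|\xi_j|\ge1/(4m)\}$ satisfies
$\sum_{j\in Y^*}|\xi_j|\ge1/4$. Starting from the empty set, we add elements of
$Y^*$ to $Y$ until $\Gamma(Y)\ge m$ or $Y=Y^*$. Then
$\Gamma(Y)\le m+\nu/40\le\nu/20$. With the signs of the $\xi_j$, we get
$f\in\mathcal F$ with $\xi(f)\ge\Gamma(Y)/(4m)$. If $\Gamma(Y)<m$, then $Y=Y^*$ and
$\xi(f)\ge1/4$. In either case,
\[
 \xi(f)\ge\tfrac14\sqrt{\Gamma(Y)/m}=\tfrac14\sqrt{W_Q/m}\;[f]\ge2\sqrt\lambda\,[f].
\]

\smallskip\noindent\emph{Step 5: The random function in Case 2.}
Let $R:=\#Q$ and $f(j):=\epsilon_j\,\pi(j)^{-2/3}$, with a uniformly random
bijection $\pi\colon Q\to\{1,\dots,R\}$ and independent random signs
$\epsilon_j$. Then $[f]^2\le4/W_Q$, so by~\eqref{eq:case2} it is enough to have
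$|\xi(f)|\ge1/(6m)$.

Since $\sum_{i\le m}i^{-2/3}\le3m^{1/3}$, there is $i\le m$ such that $i$ entries
of $\xi$ have modulus at least $\frac16i^{-2/3}m^{-1/3}$. Let
$J:=\lfloor m/i\rfloor$, so that $m/2\le iJ\le m\le R$. The probability that one
of these $i$ positions $j$ has $\pi(j)\le J$ is at least
\[
 1-(1-i/R)^J\ge\frac{iJ}{2R}\ge\frac m{4R}.
\]
For such a $j$ we have $|\xi_jf(j)|\ge1/(6m)$. Whatever the other signs are, one
of the two values of $\epsilon_j$ gives $|\xi(f)|\ge1/(6m)$. So \eqref{eq:hit}
has probability at least $m/(8R)\ge4\delta$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:rates}}]
We evaluate $\Phi$ and $\Psi$, with $L=\ln(1/\delta)$. The resulting orders do not
change if $n$ is multiplied by a constant while $\delta$ is kept, so
Theorem~\ref{thm:new} gives the assertion. The first row follows from the
choice $k=n$ and from $a_n\le\Phi\le\Psi$.

In the second row, $a_j^2\asymp na_n^2/j$ for $\sqrt n\le j\le n/\delta$. The values
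$k<\sqrt n$ do not matter, since they give $a_k^2\gtrsim\sqrt n\,a_n^2$. With
$x=n/k$, comparison with integrals yields
\[
 \frac{\Phi^2}{a_n^2}\asymp\min_{x\ge1}\Big(x+\frac Lx\Big)\asymp\sqrt L,
 \qquad
 \frac{\Psi^2}{a_n^2}\asymp\min_{x\ge1}\Big(x+\frac{L\ln(ex)}x\Big)\asymp\sqrt{L\ln L}.
\]

For the third row, let $a_j\asymp(j+1)^{-s}$ and let $\delta\le1/32$ be arbitrary.
Since $a_k^2\gtrsim n^{-2s}$, we have
\[
 \Phi^2\asymp\min_{0\le k\le n}\big((k+1)^{-2s}+n^{-2s}e^{(1-2s)kL/n}\big).
\]
Put $\rho:=L/\ln L\ge\sqrt L$. For $k=\lfloor sn/\rho\rfloor$, both terms are
$\lesssim(\rho/n)^{2s}$, and we always have $\Phi\le a_0$. Conversely, if
$k\le\frac{2s}{1-2s}\,n/\rho$, the first term is $\gtrsim\min\{1,\rho/n\}^{2s}$,
and otherwise the second is at least $(L/n)^{2s}$. Hence
$\Phi\asymp\min\{1,\rho/n\}^s$. Next, we use $\gamma_j\ge k/n$ for $j\le n/\delta$
from below, and $\int_1^L\frac Ly\,e^{(1-2s)y}\,dy\asymp\delta^{2s-1}$ from above.
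This gives
\[
 \Psi^2\asymp\min_{0\le k\le n}\big((k+1)^{-2s}+k\,n^{-1-2s}\delta^{2s-1}\big)
 \asymp\min\{1,(n\delta^\vartheta)^{-2s}\},
\]
where the order is attained at $k=\lfloor n\delta^\vartheta\rfloor$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:sob}}]
For $0<s<1/2$, the norm of $H^s(0,1)$ is equivalent to
$\|f\|_H=(\sum_j(j+1)^{2s}|\hat f_j|^2)^{1/2}$, where $\hat f_j$ are the Haar
coefficients, see~\cite[Chapter~2]{T10}. Claims~1--3 do not use the continuity
of point evaluations, and Claim~4 uses only dyadic step functions. So the
orders of $\Phi$ and $\Psi$ just computed give everything except the lower bound
for linear algorithms.

Choose $c_s>0$ such that $1\le m\le c_s\delta^{-\vartheta}$ implies
$(m/(64\delta))^{1-2s}\ge576\,m^2$. If $c_s\delta^{-\vartheta}<2$, the asserted bound
is of order $n^{-s}$ and follows from the one for general algorithms.
Otherwise, let $k\in\{1,2,4,\dots\}$ be minimal with
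$4n/k\le c_s\delta^{-\vartheta}$. Then $m:=\lfloor4n/k\rfloor\ge1$. Let $R$ be a
power of two with $m/(64\delta)<R\le m/(32\delta)$.

As cells we take the $k$ dyadic intervals of length $1/k$, and as the elements
of a cell its $R$ dyadic subintervals of length $1/(kR)$. We multiply the
measure and $\|\cdot\|_H^2$ by $k$, which does not change the minimal errors.
Put $\lambda:=k^{-2s}$, $\eta_j:=1$ and $W_Q:=R^{1-2s}\lambda$. Then
\eqref{eq:case2} holds. So does \eqref{eq:norms} for the corresponding step
functions, because they belong to $V_{kR}$ and $\one_Q\in V_k$. Steps~3 and~5
above use nothing else. They give
$e^\lin_{n,\delta}(H^s)\gtrsim k^{-s}\gtrsim\min\{1,(n\delta^\vartheta)^{-s}\}$.
\end{proof}

\end{document}
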